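# The Minimax Sample Complexity of Globally Optimal PID Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much data is needed to learn globally optimal proportional-integral-derivative (PID) gains for an unknown linear plant with quadratic cost and random initial state. For this problem, Sharma, Suttle and Sivaranjani state a gradient dominance theorem, and an $\tilde O(\epsilon^{-3})$ sample bound for PI control up to a bias term. We show that gradient dominance fails: local minima can be worse than the optimum by any factor. We then obtain global optimality without it. For plants of order at most $n$, with $n\ge3$, and initial states of kurtosis at most $\kappa$,
$$\Theta\big(\kappa\,n\,\epsilon^{-2}\log(n/\delta)\big)$$
output samples are necessary and sufficient to come within a factor $1+\epsilon$ of the best stabilizing PID controller with probability $1-\delta$. The constants are absolute. The algorithm has no bias term and needs no state measurements, stabilizing initial gain or stability margin. For every plant and almost every initial covariance, it also attains the rate $O(1/\epsilon)$.

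## 1 Introduction

Policy gradient (PG) methods solve the linear quadratic regulator (LQR) globally because its cost is gradient dominated [2]. Industrial loops, however, mostly use PID control, which has three parameters and acts only on the output. It is natural to ask whether this much smaller policy class can also be optimized globally from data, and at what cost.

Sharma, Suttle and Sivaranjani [1] formulated this question and derived policy gradients in the PID gains. They state that the cost is gradient dominated (Theorem 4.1) and that exact PG converges linearly to the optimum (Theorem 4.2). Their main result (Theorem 4.7) states that a model-free method finds PI gains with expected suboptimality $\epsilon+\beta$ from $\tilde O(\epsilon^{-3})$ samples, where $\beta$ is a bias due to exploration. It assumes bounds on the gradient estimates, and its constants depend on the plant and on the iterates.

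We work in the same model and determine its sample complexity up to absolute constants. Our contributions are as follows.

- **Landscape.** The cost is not gradient dominated, for either PID or PI control. Arbitrarily bad local minima occur for PID plants of order three, and a stable plant of order $n$ can have $\Omega(n^2)$ of them (Theorem 4.1).
- **Global optimality.** We learn $(1+\epsilon)$-optimal PID or PI gains from $O(\kappa\epsilon^{-2}\log(n/\delta))$ rollouts of length $O(n)$ (Theorem 4.2). The only assumption on the plant is that a stabilizing gain exists. On generic instances the rate improves to $O(1/\epsilon)$ (Theorem 4.3).
- **Matching lower bound.** The worst-case numbers of rollouts and samples are both optimal, jointly in $n,\kappa,\epsilon,\delta$ (Theorem 4.4). For PID control this holds exactly from order three on: for $n\le2$ the sample size need not depend on $\epsilon$ (Proposition 4.5).

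### 1.1 Related Work

**Policy gradient methods.** For state feedback, global convergence [2] has been refined to $\tilde O(1/\epsilon)$ sample bounds [3], recently with high probability [4]. These analyses use gradient dominance. For static output feedback, Fatkhullin and Polyak [5] give examples with several local minima, and the general PG guarantees concern stationary points [5, 6].

**Optimization in PID control.** The formulation in [1] builds on Polyak and Khlebnikov [7]. Local minima are a known concern in data-driven tuning [8], and the stabilizing PI gains can form a disconnected set (see the discussion in [9]). Theorem 4.1 establishes the obstruction for the exact objective of [1] and quantifies it. Zhu, Zhao and Guo [10] combine random search with finite differences for a finite-horizon nonlinear PID problem. They prove almost sure convergence to near-optimal gains in a known compact stabilizing set and leave the rate open. We know of no earlier minimax bound for PID tuning.

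**Tools.** Our algorithm combines Ho–Kalman realization [11], the median-of-means tournaments of Lugosi and Mendelson [12], and real algebraic decision methods, which were applied to output feedback in [13]. Its worst-case analysis follows the use of Vapnik–Chervonenkis (VC) bounds for controller synthesis [14] and for median-of-means [15]. The lower bound uses a higher-order analogue of the constant-gain resonator of Smith and Angell [16].

## 2 Problem Formulation

Consider a plant of order at most $n$ with scalar input and output, under the policy of [1]:
$$x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t,\qquad x_0\sim\mathcal D,$$
$$u_t=-K_Py_t-K_I\sum_{j<t}y_j-K_D\frac{y_{t+1}-y_t}{\tau}.$$
The cost is $\sum_{t\ge0}(Yy_t^2+Ru_t^2)$, with known $Y,R,\tau>0$. After rescaling $y$, $u$ and the gains, we may take $Y=R=\tau=1$. PI control is the case $K_D=0$. Statements cover both classes unless we specify one.

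Let $K=(K_P,K_I,K_D)$ satisfy $1+K_DCB\ne0$. With $g_t=(x_t,\sum_{j<t}y_j)$ we have $u_t=-L_Kg_t$ and $g_{t+1}=A_Kg_t$, where
$$L_K=\frac{[\,K_PC+K_DC(A-I)\quad K_I\,]}{1+K_DCB},\qquad A_K=\begin{bmatrix}A&0\\C&1\end{bmatrix}-\begin{bmatrix}B\\0\end{bmatrix}L_K .$$
Let $\mathcal K$ be the set of these gains for which $A_K$ has spectral radius less than one. For $K\in\mathcal K$, the cost from $x_0=x$ is $c(K,x)=x^TP_Kx$ with $P_K\succeq0$. Put
$$\Sigma=\mathbb E\,x_0x_0^T,\qquad J(K)=\operatorname{tr}(P_K\Sigma),\qquad J^*=\inf_{K\in\mathcal K}J(K).$$
A gain is **$\epsilon$-optimal** if $K\in\mathcal K$ and $J(K)\le(1+\epsilon)J^*$. Additive accuracy $\epsilon$, as in [1], corresponds to relative accuracy $\epsilon/J^*$.

**Assumption 2.1.** The set $\mathcal K$ is nonempty, and $\mathbb E(v^Tx_0)^4\le\kappa\,(\mathbb E(v^Tx_0)^2)^2<\infty$ for all $v$.

Every Gaussian law satisfies the moment condition with $\kappa=3$. The matrix $\Sigma$ may be singular.

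The learner knows $n$ and $\kappa$. In a *rollout*, the plant starts from a fresh, unobserved $x_0\sim\mathcal D$, and the learner applies inputs and reads outputs until it chooses to stop. Each output read is one *sample*. Learners may be adaptive and randomized.

We will use a polynomial description of the closed loop. Define
$$a=\det(zI-A),\qquad b=C\operatorname{adj}(zI-A)B,\qquad w=C\operatorname{adj}(zI-A)x_0,$$
$$k=K_D(z-1)^2+K_P(z-1)+K_I,\qquad p_K=(z-1)a+bk .$$
Write $\hat y=\sum_ty_tz^{-t}$ and $\|f\|^2=\frac1{2\pi}\int_0^{2\pi}|f(e^{i\omega})|^2d\omega$. A polynomial is *Schur* if its roots lie in the open unit disc. All proofs are in the appendix.

**Proposition 2.2.** *We have $p_K=(1+K_DCB)\det(zI-A_K)$ and*
$$\hat y=\frac{z(z-1)(w+K_Dy_0b)}{p_K},\qquad \hat u=\frac{z\,(K_Dy_0(z-1)a-kw)}{p_K}.\tag{1}$$
*In particular, if $K\in\mathcal K$ and $y_0=0$, then*
$$c(K,x_0)=\|(z-1)w/p_K\|^2+\|kw/p_K\|^2.\tag{2}$$

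Every monic $a$ and every $b$ of lower degree define a plant in observer canonical form. In that form, the state $x_w$ corresponding to $w$ is the coefficient vector of $w$, and $y_0=0$ when $\deg w\le\deg a-2$. We specify all examples in this way.

## 3 Algorithm

### 3.1 Evaluating every gain on one rollout

A short rollout determines the cost that any gain would have incurred from its unobserved initial state.

**Lemma 3.1.** *Let $\mathcal K\neq\emptyset$, and let the columns of $X$ be initial states. From $CA^t[B\ X]$, $0\le t<2n$, linear algebra produces an observable plant $(A',B',C')$ of order at most $n$ and a matrix $X'$. This plant has stabilizing set $\mathcal K$, and its cost matrices satisfy $X'^TP'_KX'=X^TP_KX$ for all $K\in\mathcal K$. The numbers $CA^tB$, $t<2n$, can be obtained from one rollout of $4n$ samples.*

### 3.2 A tournament over the stabilizing set

Split $sM$ rollouts into $M$ blocks of size $s$, and let $\hat J_j(K)$ be the average of $c(K,x_0)$ over block $j$. Call $K\in\mathcal K$ **$\theta$-unbeaten** if, for every $K'\in\mathcal K$,
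$$\hat J_j(K)\le(1+\theta)\hat J_j(K')\quad\text{for more than half of the blocks } j.$$

> **Algorithm 1.** Input: $n,s,M$.
> 1. Obtain $CA^tB$, $t<2n$, from one rollout.
> 2. Run $sM$ rollouts with zero input, reading $2n$ outputs in each.
> 3. Compute $\mathcal K$ and $\hat J_1,\dots,\hat J_M$ by Lemma 3.1.
> 4. For $\theta=1/s,\,2/s,\,4/s,\dots$ with $\theta\le1$: if a $\theta$-unbeaten gain exists, return one.
> 5. Otherwise return any gain in $\mathcal K$.

Each $\hat J_j$ is rational in $K$, and the Schur–Cohn inequalities describe $\mathcal K$. Step 4 therefore depends on the signs of polynomially many polynomials, of polynomial degree, in the six variables $(K,K')$. Cylindrical algebraic decomposition has polynomial complexity for a fixed number of variables [17, Ch. 11]. Hence the algorithm uses $\operatorname{poly}(n,s,M)$ operations, counting arithmetic, comparisons and extraction of real roots as exact.

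Algorithm 1 treats the plant as a black box, but it builds input-output realizations internally and is not a PG method.

## 4 Convergence Analysis

We first show that local descent does not give global optimality. We then analyze Algorithm 1 and prove that its worst-case sample size cannot be improved.

**Failure of gradient dominance.** For $\Lambda>1$, a **$\Lambda$-trap** is a nonempty compact set $\Omega\subset\mathcal K$ such that
$$\Lambda J^*<\min_\Omega J<\min_{\partial\Omega}J .$$
A trap contains a local minimizer of $J$. Gradient flow started in $\Omega$ below the level $\min_{\partial\Omega}J$ never leaves it.

**Theorem 4.1.** *Let $\Lambda>1$ and $\mathcal D=\mathcal N(0,I)$.*

*(a) Some controllable and observable plant of order three has a $\Lambda$-trap for PID control.*

*(b) Let $n\ge9$ and $N=\lfloor(n-3)/2\rfloor$. There is a stable, controllable and observable plant of order $n$ with $\binom N2-1$ disjoint $\Lambda$-traps for PID control, and another with $N-1$ disjoint $\Lambda$-traps for PI control.*

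At the minimizer in a trap, $\nabla J=0$ and $J>J^*$. Thus $J-J^*\le\alpha\|\nabla J\|^2$ fails for every finite $\alpha$, and exact PG started there does not move. So Theorems 4.1 and 4.2 of [1] do not hold as stated, and the proof of Theorem 4.7 there loses its premise. The gap is in equation (97) of [1], which recovers the gradient in all $n+1$ feedback coordinates from the three PID derivatives. Those derivatives determine only its component tangent to the PID family.

### 4.1 Upper bounds

**Theorem 4.2.** *There is an absolute constant $C_0$ with the following property. Let Assumption 2.1 hold, let $\epsilon,\delta\in(0,1)$, and take*
$$s\ge3200\,\kappa/\epsilon^2,\qquad M\ge C_0\log(2n/\delta).$$
*Algorithm 1 always returns a stabilizing gain, which is $\epsilon$-optimal with probability at least $1-\delta$. Hence $O(\kappa\epsilon^{-2}\log(2n/\delta))$ rollouts and $O(\kappa n\epsilon^{-2}\log(2n/\delta))$ samples suffice.*

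If constants may depend on the instance, as they do in [1], the same algorithm is generically faster.

**Theorem 4.3.** *For every plant with $\mathcal K\ne\emptyset$ there is a nonzero polynomial $\Psi$ on symmetric matrices with the following property. If $\Sigma\succ0$ and $\Psi(\Sigma)\ne0$, the condition on $s$ in Theorem 4.2 can be replaced by $s\ge\Gamma\kappa/\epsilon$, where $\Gamma$ depends only on the plant and $\Sigma$.*

Neither theorem requires $J^*$ to be attained.

### 4.2 Lower bounds

**Theorem 4.4.** *There are absolute constants $c_0,\epsilon_0,n_0>0$ with the following property. Let $\kappa\ge3$, $0<\epsilon\le\epsilon_0$ and $0<\delta\le1/8$. Let $n\ge3$ for PID control, or $n\ge n_0$ for PI control. Suppose a learner returns an $\epsilon$-optimal gain with probability at least $1-\delta$ on every instance of order at most $n$ satisfying Assumption 2.1. Then in the worst case it uses at least*
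$$c_0\,\kappa\,\epsilon^{-2}\log(n/\delta)\ \text{ rollouts}\qquad\text{and}\qquad c_0\,\kappa\,n\,\epsilon^{-2}\log(n/\delta)\ \text{ samples}.$$
*This holds even if the learner is given $(A,B,C)$. The bound on rollouts holds even if it also observes the state. For PID control, one fixed plant of order three already requires $c_0\kappa\epsilon^{-2}\log(1/\delta)$ rollouts.*

The optimal LQR gain does not depend on $\mathcal D$, but the optimal PID gain does. Our hard plants force every stabilizing controller to leave a resonance in the closed loop. The learner must find the frequency that the initial state excites least, among $\Omega(n)$ candidates. Below order three no such difficulty arises.

**Proposition 4.5.** *For PID control with $n\le2$, under Assumption 2.1, $O(\kappa\log(2/\delta))$ samples suffice to find an $\epsilon$-optimal gain with probability at least $1-\delta$, for every $\epsilon>0$.*

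## 5 Conclusion

Globally optimal PID gains can be learned despite arbitrarily bad local minima, and the minimax sample complexity is $\Theta(\kappa n\epsilon^{-2}\log(n/\delta))$ for $n\ge3$. These results concern the noise-free dynamics of [1]. The algorithm relies on exact measurements and a known bound on the order, and we have not tested it numerically. Sharp bounds under measurement noise or safety constraints on the rollouts are left open, as are structural conditions under which PG itself is globally convergent.

## A Appendix

### A.1 Proofs for Section 2

**Proof of Proposition 2.2.** We have $C(A-I)(zI-A)^{-1}B=(z-1)b/a-CB$. The matrix determinant lemma then gives
$$\det(zI-A_K)=(z-1)a\left(1+\frac{kb/((z-1)a)-K_DCB}{1+K_DCB}\right)=\frac{p_K}{1+K_DCB}.$$
The transforms satisfy $a\hat y=zw+b\hat u$ and $(z-1)\hat u=-k\hat y+K_Dy_0z(z-1)$. Solving gives (1), and Parseval's identity gives (2). ∎

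### A.2 Proofs for Section 3

**Proof of Lemma 3.1.** The first $2n$ Markov parameters of a system of order at most $n$ determine all the others, and yield a minimal realization by linear algebra [11]. Apply this to $(A,[B\ X],C)$, and call the result $(A',[B'\ X'],C')$. It is similar to the system induced on $\mathcal R/(\mathcal R\cap\mathcal U)$, where $\mathcal R$ is the reachable subspace of $(A,[B\ X])$ and $\mathcal U$ is the unobservable subspace.

The subspaces $(\mathcal R\cap\mathcal U)\oplus0\subset\mathcal R\oplus\mathbb R$ are $A_K$-invariant. On the first, and on the quotient by the second, $A_K$ acts as $A$ does. On the quotient of the second by the first, it acts as $A'_K$. So the spectrum of $A_K$ is that of $A'_K$ together with a set independent of $K$. This set lies in the open unit disc because $\mathcal K\ne\emptyset$. Also $C'B'=CB$, so the stabilizing sets agree. For every vector $v$, the closed loops started at $Xv$ and $X'v$ have the same inputs and outputs, and hence the same cost.

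For the last claim, apply $u_{2n-1}=1$ and set all other inputs to zero. The first $2n$ outputs determine $CA^tx_0$ for all $t$. Then $CA^tB=y_{2n+t}-CA^{2n+t}x_0$. ∎

### A.3 Proofs for Section 4

#### A.3.1 Two constructions and the proof of Theorem 4.1

**Lemma A.1.** *For every $\gamma>0$ there are a controllable and observable plant of order three and states $x_\pm$ with the following properties. The PID stabilizing set is a disjoint union of nonempty bounded open sets $\mathcal K_+$ and $\mathcal K_-$. The costs $c_\pm=c(\cdot,x_\pm)$ satisfy*
$$\inf_{\mathcal K_\pm}c_\pm=1,\qquad c_\mp\le\gamma\,c_\pm\ \text{ on }\mathcal K_\pm,\qquad c_-\to\infty\ \text{ at }\partial\mathcal K_- .$$

*Proof.* By Routh's criterion, the real quartics with all roots in the open left half-plane are the nonzero multiples of
$$S_\beta(s)=s^4+\beta_1s^3+(\beta_2+\beta_3+\beta_4)s^2+\beta_1(\beta_3+\beta_4)s+\beta_2\beta_4,\qquad \beta_1,\dots,\beta_4>0 .$$
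The standard variance formulas [21, Ch. 5] give
$$\int_{\mathbb R}\frac{\omega^2\,d\omega}{|S_\beta(i\omega)|^2}=\frac{\pi}{\beta_1\beta_2\beta_3},\qquad\int_{\mathbb R}\frac{d\omega}{|S_\beta(i\omega)|^2}=\frac{\pi}{\beta_1\beta_2\beta_3\beta_4}.\tag{3}$$

*The plant.* Let $h\downarrow0$. Implied constants below are independent of $h$ and $K$. Put
$$\psi=h^3,\qquad\phi=(\pi+h^3+h^4)/4,\qquad\zeta=i\cot(\phi/2),$$
so that $(\zeta-1)/(\zeta+1)=e^{i\phi}$. Take $b=(z-\zeta)(z-\bar\zeta)$, and let $a=z^3+a_1z+a_0$ be the real cubic with $(\zeta-1)a(\zeta)=(\zeta+1)^4e^{i\psi}$. The coefficients of $a$ stay bounded. Since $a$ and $b$ are coprime, the plant is controllable and observable.

Write $p_K(z)=(z+1)^4f\big(\frac{z-1}{z+1}\big)$ with $f=\sum_{j=0}^4f_js^j$. The map $K\mapsto f$ is an affine bijection onto the real polynomials of degree at most four with $f(e^{i\phi})=e^{i\psi}$. Moreover, $K\in\mathcal K$ exactly when $f$ is a nonzero multiple of some $S_\beta$. Taking the imaginary part of $e^{-i\psi}f(e^{i\phi})=1$ gives
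$$\sum_{j=1}^3f_j\sin(j\phi-\psi)=f_0\sin h^3+f_4\sin h^4 .\tag{4}$$
The sines on the left exceed $1/2$ for small $h$.

*The two parts.* For $K\in\mathcal K$, all $f_j$ have the same sign and $f_2^2\ge4f_0f_4$. Put $m=\max(|f_0|,|f_4|)$. By (4), $f_1,f_2,f_3=O(h^3m)$, and so $\min(|f_0|,|f_4|)=O(h^6m)$. The condition $f(e^{i\phi})=e^{i\psi}$ now forces $f$ to lie within $O(h^3)$ of either $-s^4$ or $1$. These two cases define $\mathcal K_+$ and $\mathcal K_-$. On them, $p_K$ tends uniformly to $-(z-1)^4$ and $(z+1)^4$ respectively.

On $\mathcal K_+$ write $f=f_4S_\beta$. Then $|\beta|=O(h^3)$, and (4) reads
$$\beta_1\sin(3\phi-\psi)+(\beta_2+\beta_3+\beta_4)\sin(2\phi-\psi)=\sin h^4+O(|\beta|^2).$$
Hence $\sum_i\beta_i\asymp h^4$. Conversely, the intermediate value theorem gives a solution of (4) with all $\beta_i$ equal and of order $h^4$. For this solution, $e^{-i\psi}S_\beta(e^{i\phi})$ is real and close to $-1$, so a multiple of $S_\beta$ comes from a gain in $\mathcal K_+$.

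On $\mathcal K_-$ write $s^4f(1/s)=f_0S_\beta(s)$. The same argument gives $\sum_i\beta_i\asymp h^3$, and a gain in $\mathcal K_-$ with all $\beta_i$ equal.

*The costs.* Take $x_\pm=x_{z\pm1}$. On the unit circle $|b|\ge1$, so $|k|\lesssim|p_K|+|z-1|$. Since $p_K$ is bounded, (2) gives
$$c_\pm\asymp\|(z-1)(z\pm1)/p_K\|^2 .$$
On $\mathcal K_\pm$, the part of either integral outside any fixed arc around $\pm1$ stays bounded as $h\to0$. On a small such arc, the substitution $s=(z\mp1)/(z\pm1)$ is bi-Lipschitz. Thus (3) gives
$$c_+\asymp(\beta_1\beta_2\beta_3)^{-1}\ \text{ on }\mathcal K_+,\qquad c_-\asymp(\beta_1\beta_2\beta_3\beta_4)^{-1}\ \text{ on }\mathcal K_-.$$
Both infima are therefore of order $h^{-12}$.

The ratio of the integrand for $c_\mp$ to that for $c_\pm$ is $|z\mp1|^2/|z\pm1|^2$, which is arbitrarily small on a small arc around $\pm1$. Hence $c_\mp/c_\pm\to0$ uniformly on $\mathcal K_\pm$. At a point of $\partial\mathcal K_-$, the polynomial $p_K$ has a root on the unit circle near $-1$, so $c_-\to\infty$ there by Fatou's lemma.

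Finally, rescale $x_\pm$ to make both infima equal to one. The two scale factors are comparable, so a small $h$ gives the claim. ∎

**The resonant plants.** Let $r=3$ for PID and $r=2$ for PI. For $0<\rho<1$ and $G\ge1$, take
$$a=z^{n-r}(z^r-\rho),\qquad b=Gz^{n-r+1}.\tag{5}$$
This plant is stable, and $p_K=z^{n-r}p$ with $p=(z-1)(z^r-\rho)+Gzk$. The map $K\mapsto p$ is an affine bijection onto the real monic polynomials of degree $r+1$ with $p(0)=\rho$. We identify $\mathcal K$ with the set $\mathcal P_\rho$ of Schur polynomials among these. Their roots all have modulus at least $\rho$, since the product of the moduli is $\rho$.

**Proof of Theorem 4.1.** It suffices to give examples with $\Sigma\succ0$, since a change of state coordinates then makes $\Sigma=I$.

(a) In Lemma A.1 take $\gamma=1/(3\Lambda)$ and $\Sigma=x_-x_-^T+\sigma I$. For small $\sigma>0$, a gain in $\mathcal K_+$ shows that $J^*\le2\gamma$. On $\mathcal K_-$ we have $J\ge1$, and $J\to\infty$ at the boundary. So $\{K\in\mathcal K_-:J(K)\le\inf_{\mathcal K_-}J+1\}$ is a $\Lambda$-trap.

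(b) Use (5) with $G=1$ and $\rho=1-h$, where $h\downarrow0$ and $n$ is fixed. For $p\in\mathcal P_\rho$, any root $\xi$ of $p$, and $\deg w\le n-2$,
$$\frac{|(\xi-1)w(\xi)|^2}{4^r(1-|\xi|^2)}\le c(K,x_w)\lesssim\|w/p\|^2,\qquad 1-|\xi|^2\le2h.\tag{6}$$
The upper bound follows from (2), because $k$ is bounded. For the lower bound, put $F=(z-1)w$ and use $|p|\le2^r|z-\xi|$ on the circle. The function $F/(z-\xi)$ is the orthogonal sum of a polynomial and $F(\xi)/(z-\xi)$, and the latter has squared norm $|F(\xi)|^2/(1-|\xi|^2)$.

Fix distinct $\omega_1,\dots,\omega_N\in(0,\pi)$, and put
$$q_j=z^2-2z\cos\omega_j+1,\qquad W=(z+1)\prod_jq_j.$$
Then $\deg W\le n-2$. Let $\mathcal Z=\{q_iq_j:i<j\}$ for PID and $\mathcal Z=\{(z+1)q_j\}$ for PI. Fix $d_0\in\mathcal Z$ and set
$$\Sigma=x_Wx_W^T+\sqrt h\,x_{d_0}x_{d_0}^T+\sigma I .$$

For $d\in\mathcal Z$, let $d^\rho\in\mathcal P_\rho$ be obtained by multiplying the roots of $d$ by $\rho^{1/(r+1)}$. On the circle, $|d/d^\rho|\le2^{r+1}$. Since the roots of $d$ are simple, $\|1/d^\rho\|^2=O(1/h)$. As $d$ divides $W$, (6) gives, for $\sigma>0$ small enough in terms of $h$,
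$$J(d_0^\rho)=O(1),\qquad J(d^\rho)=O(h^{-1/2}).$$

Only finitely many monic polynomials of degree $r+1$ have all their roots among those of $(z-1)W$. In the space of real monic polynomials of this degree, choose disjoint closed balls $\mathcal B_d$ centered at the $d\in\mathcal Z$, independent of $h$. Take each small enough to contain no other polynomial of this finite set and no polynomial vanishing at $1$. By compactness, continuity of roots and (6), the following hold on $\mathcal P_\rho$:

- $J\gtrsim h^{-1}$ on the boundary sphere of $\mathcal B_d$, using $w=W$.
- $J\gtrsim h^{-1/2}$ on $\mathcal B_d$ for $d\ne d_0$, using $w=d_0$.
- For fixed $h$ and $\sigma$, $J\to\infty$ in $\mathcal B_d$ as a root approaches the unit circle, using $w=1$.

For small $h$ and $d\ne d_0$, the set $\Omega_d=\{p\in\mathcal B_d\cap\mathcal P_\rho:J(p)\le J(d^\rho)+1\}$ is therefore compact and misses the sphere. It satisfies
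$$\Lambda J(d_0^\rho)<\min_{\Omega_d}J\le J(d^\rho)<\min_{\partial\Omega_d}J .$$
These inequalities involve only a compact set of stabilizing gains, so they persist under small perturbations of $(A,B,C)$. A generic small perturbation is stable, controllable and observable. ∎

#### A.3.2 Proofs for Subsection 4.1

Let $S_j$ be the average of $x_0x_0^T$ over block $j$, so that $\hat J_j(K)=\operatorname{tr}(P_KS_j)$. Given $\eta>0$, call block $j$ *accurate* for $K$ if $|\hat J_j(K)-J(K)|\le\eta J(K)$.

**Lemma A.2.** *If $s\ge8\kappa/\eta^2$ and $M\ge C_0\log(2n/\delta)$, then with probability at least $1-\delta$ every $K\in\mathcal K$ has more than $3M/4$ accurate blocks.*

*Proof.* For $P=\sum_iv_iv_i^T$, the triangle inequality in $L^2$ and Assumption 2.1 give
$$\mathbb E(x_0^TPx_0)^2\le\kappa(\operatorname{tr}P\Sigma)^2.\tag{7}$$
By Chebyshev's inequality, a block is inaccurate for a fixed $K$ with probability at most $1/8$.

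Put $\ell=1+K_DCB$. The matrices $\ell A_K$ and $\ell L_K$ are affine in $K$, and $P_K$ is the upper left block of the unique solution of
$$\ell^2P-(\ell A_K)^TP(\ell A_K)=\ell^2\operatorname{diag}(C^TC,0)+(\ell L_K)^T(\ell L_K).$$
By Cramer's rule, $P_K=U(K)/q(K)$, where $U$ and $q$ have degree at most $2(n+1)^2$ and $q\ne0$ on $\mathcal K$. Block $j$ is inaccurate exactly when
$$\big(\operatorname{tr}[U(K)(S_j-\Sigma)]\big)^2-\eta^2\big(\operatorname{tr}[U(K)\Sigma]\big)^2>0 .$$
This is a polynomial inequality in $K$ of degree at most $\Delta=4(n+1)^2$.

We use two standard facts. First, $m\ge d$ polynomials of degree at most $\Delta$ in $d$ variables have at most $(8e\Delta m/d)^d$ sign patterns [18]. Second, for a class of events with growth function $\Pi$, the probability that some frequency in $M$ independent trials deviates from its mean by at least $t$ is at most $4\Pi(2M)e^{-Mt^2/8}$ [19, Thm. 4.3]. With $d=3$ and $t=1/8$, the failure probability is at most $4(16e\Delta M/3)^3e^{-M/512}$. This is at most $\delta$ when $C_0$ is large. ∎

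**Proof of Theorem 4.2.** The output is stabilizing by Lemma 3.1. Since $CA^tx_0=y_t-\sum_{i<t}CA^{t-1-i}Bu_i$, the sum $\sum_{t<n}(CA^tx_0)^2$ is at most $c(K,x_0)$ times a constant independent of $K$. So if $J^*=0$, then $x_0$ is almost surely unobservable, $J\equiv0$, and there is nothing to prove.

Otherwise let $\eta=\epsilon/20$ and fix an $\eta$-optimal gain $K^\circ$. Work on the event of Lemma A.2. For any $K'\in\mathcal K$, more than half of the blocks are accurate for both $K^\circ$ and $K'$. On these blocks,
$$\hat J_j(K^\circ)\le(1+\eta)^2J(K')\le\frac{(1+\eta)^2}{1-\eta}\hat J_j(K')\le(1+4\eta)\hat J_j(K').$$
Thus $K^\circ$ is $4\eta$-unbeaten, and step 4 returns an $8\eta$-unbeaten gain $\hat K$.

Any two strict majorities intersect. So some block is accurate for both $\hat K$ and $K^\circ$ and satisfies $\hat J_j(\hat K)\le(1+8\eta)\hat J_j(K^\circ)$. Hence
$$J(\hat K)\le(1+8\eta)\frac{(1+\eta)^2}{1-\eta}J^*\le(1+20\eta)J^*=(1+\epsilon)J^*.\qquad∎$$

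**Proof of Theorem 4.3.** For $S\succ0$ let $V(S)=\inf_{K\in\mathcal K}\operatorname{tr}(P_KS)$. Since $\mathcal K\ne\emptyset$ forces $C\ne0$, we have $V(S)\ge CSC^T>0$. By the Tarski–Seidenberg theorem, $V$ is semialgebraic. A semialgebraic function on an open set is twice continuously differentiable outside the zero set of some nonzero polynomial [20, Ch. 7]. Let $\Psi$ be such a polynomial. Implied constants below depend on the plant and $\Sigma$.

Let $S,S'$ lie within a sufficiently small Frobenius distance $h$ of $\Sigma$, and let $\theta\ge0$. We claim that
$$\operatorname{tr}(P_KS)\le(1+\theta)V(S)\ \Longrightarrow\ \operatorname{tr}(P_KS')\le\big(1+O(\theta+h^2)\big)V(S').\tag{8}$$
Indeed, by linearity and Taylor's theorem,
$$\begin{aligned}\operatorname{tr}(P_KS')&=2\operatorname{tr}(P_KS)-\operatorname{tr}\big(P_K(2S-S')\big)\\&\le2(1+\theta)V(S)-V(2S-S')=V(S')+2\theta V(S)+O(h^2).\end{aligned}$$

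Put $h^2=8\kappa(\operatorname{tr}\Sigma)^2/s$. By (7), $\mathbb E\|S_j-\Sigma\|_F^2\le h^2/8$. By the Markov and Hoeffding inequalities, with probability at least $1-e^{-M/4}\ge1-\delta$, more than half of the $S_j$ lie within $h$ of $\Sigma$. Call these blocks *close*.

Fix an $h^2$-optimal gain $K^\circ$. By (8), $\hat J_j(K^\circ)\le(1+O(h^2))V(S_j)$ on every close block. So $K^\circ$ is $O(h^2)$-unbeaten, and so is the output $\hat K$. Comparing $\hat K$ with $K^\circ$ gives a close block with $\hat J_j(\hat K)\le(1+O(h^2))V(S_j)$. By (8) again, $J(\hat K)\le(1+O(h^2))J^*$. For $s\ge\Gamma\kappa/\epsilon$ with $\Gamma$ large, $h$ is small enough for these steps and the error is at most $\epsilon$. ∎

#### A.3.3 Proofs for Subsection 4.2

We begin with a variant of Fano's argument.

**Lemma A.3.** *Fix a plant and $N$ centered Gaussian initial laws whose pairwise Kullback–Leibler divergences are at most $D$. Suppose no gain is $\epsilon$-optimal for more than $q\le N/2$ of them. Let $\kappa\ge3$ and $\delta\le1/8$. A learner that sees $m$ initial states, and succeeds with probability at least $1-\delta$ under Assumption 2.1, must have*
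$$m\ge\frac{\kappa}{30D}\log\frac N{q\delta}.$$

*Proof.* Multiply $x_0$ by an independent Bernoulli variable of mean $3/\kappa$. The new laws satisfy Assumption 2.1 and have the same $\epsilon$-optimal gains. By convexity, the divergences between their $m$-fold products $\mathbb P_j$ are at most $D'=3mD/\kappa$.

Let $E_j$ be the event that the output is $\epsilon$-optimal for law $j$. Some $j$ has $\mathbb P_1(E_j)\le q/N\le1/2$. Data processing gives $\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\mathbb P(E)\log(1/\mathbb Q(E))-\log2$ for any event $E$. Applying this in both directions,
$$D'\ge\tfrac12\log\tfrac1\delta-\log2\ge\tfrac16\log\tfrac1\delta\ge\tfrac12\log2,\qquad D'\ge\tfrac78\log\tfrac Nq-\log2 .$$
Hence $\log(1/\delta)\le6D'$ and $\log(N/q)\le4D'$. ∎

The next lemma exhibits a whole segment of gains with the same, minimal, output energy.

**Lemma A.4.** *For $p\in\mathcal P_\rho$ let $H_p=(z^{r+1}-1)/p$. Then $\|H_p\|^2\ge2/(1-\rho)$. For $|\lambda|\le1/2$, the polynomial*
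$$p_\lambda=z^{r+1}+\lambda(z^r+z)+\rho$$
*lies in $\mathcal P_\rho$ and attains equality.*

*Proof.* Let $p^*(z)=z^{r+1}p(1/z)$ and $\Phi=p^*/p$. Both $H_p$ and $\Phi$ are analytic on $|z|\ge1$, so their means over the circle are their values at infinity, namely $1$ and $\rho$. On the circle, $|\Phi|=1$ and $H_p\overline\Phi=-\overline{H_p}$. Therefore
$$\langle H_p,1-\Phi\rangle=2,\qquad\|1-\Phi\|^2=2(1-\rho),$$
and the Cauchy–Schwarz inequality gives the bound.

With $\nu=(r+1)/2$,
$$e^{-i\nu\omega}p_\lambda(e^{i\omega})=(1+\rho)\cos\nu\omega+2\lambda\cos((\nu-1)\omega)+i(1-\rho)\sin\nu\omega.\tag{9}$$
If this vanishes, then $|\cos\nu\omega|=1$, and so $2|\lambda|\ge1+\rho$. Thus no root meets the circle for $|\lambda|\le1/2$. Since $z^{r+1}+\rho$ is Schur, so is $p_\lambda$. Finally, $p_\lambda-p_\lambda^*=(1-\rho)(z^{r+1}-1)$. So $H_{p_\lambda}$ is a multiple of $1-\Phi$, which gives equality. ∎

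**Proof of Theorem 4.4.**

*Step 1: a fixed plant of order three.* Take Lemma A.1 with $\gamma=1/10$. For $t\in[0,1]$, let $x_0=\sqrt{1-t}\,\xi_+x_++\sqrt t\,\xi_-x_-$, where $\xi_\pm$ are independent standard Gaussians. The cost is $J_t=(1-t)c_++tc_-$, and $|\partial_tJ_t(K)|\ge0.9$ for every $K\in\mathcal K$.

The function $v(t)=\inf_KJ_t(K)$ is upper semicontinuous and satisfies
$$v\le1,\qquad v(0),v(1)\le1/10,\qquad v(1/2)\ge1/2 .$$
So it attains its maximum at some $t_0\in(0,1)$. For small $\epsilon$ and any $K\in\mathcal K$, one of the two values $t=t_0\pm2\epsilon$ gives
$$J_t(K)\ge J_{t_0}(K)+1.8\epsilon\ge v(t_0)+1.8\epsilon>(1+\epsilon)v(t).$$
These two laws have divergences $O(\epsilon^2)$. Lemma A.3 with $N=2$ and $q=1$ gives $m\gtrsim\kappa\epsilon^{-2}\log(1/\delta)$. This proves the last assertion. It also proves both PID bounds for $3\le n<n_0$, because a rollout reveals nothing unless at least one sample is read.

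*Step 2: many resonances.* Let $n\ge n_0$, where $n_0$ is large. Put $L=\lfloor n/2\rfloor$ and use (5) with $\rho=1-1/L$. Let $\omega_1,\dots,\omega_N$ be the multiples of $2\pi/L$ within $1/10$ of $\pi/(2\nu)$, so that $N\ge\lfloor L/(10\pi)\rfloor$. The polynomials
$$v_j(z)=\sqrt{2/L}\,\sum_{t<L}\cos(\omega_jt)\,z^t$$
have orthonormal coefficient vectors, which we also denote by $v_j$. Since $|\cos\nu\omega_j|\le1/5$ and $\cos((\nu-1)\omega_j)\ge1/2$, the real part of (9) vanishes at $\omega_j$ for some $\lambda_j$ with $|\lambda_j|\le2/5$.

At $z=e^{i\omega_j}$ we have $|p_{\lambda_j}|\le1/L$ and $v_j=\sqrt{L/2}$. On the circle, $|p'_{\lambda_j}|\le6$ and $|v_j'|\le L\sqrt{L/2}$. So for $z=e^{i\omega}$ with $|\omega-\omega_j|\le1/(2L)$,
$$|p_{\lambda_j}|\le4/L,\qquad|v_j|^2\ge L/8,\qquad|z^{r+1}-1|\ge1 .$$
Integrating over this arc gives
$$\|H_{p_{\lambda_j}}v_j\|^2\ge\frac{L^2}{256\pi}\ge2\mu L^2,\qquad\mu=\frac1{2000}.\tag{10}$$

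*Step 3: the initial laws.* Choose $\epsilon_0$ so that $\alpha=6\epsilon/\mu\le1/2$. Under law $j$, let $x_0=x_w$ with
$$w=(1+z+\dots+z^r)\,\xi(z),$$
where $\xi$ has degree less than $L$ and its coefficient vector has law $\mathcal N(0,I-\alpha v_jv_j^T)$. The pairwise divergences equal $\alpha^2/(2(1-\alpha))\le\alpha^2$.

The first term of (2) is $\|H_p\xi\|^2$, a positive semidefinite quadratic form in $\xi$ with trace $L\|H_p\|^2$. So the numbers
$$m_j(p)=\frac{\|H_pv_j\|^2}{L\|H_p\|^2}$$
satisfy $\sum_jm_j(p)\le1$. By Lemma A.4, the cost under law $j$ satisfies
$$J_j(K)\ge L\|H_p\|^2\,(1-\alpha m_j(p))\ge2L^2(1-\alpha m_j(p)).$$
For fixed $p$, the expectation of the second term of (2) is $O(G^{-2})$. Choose $G$ large. Then Lemma A.4 and (10), applied at $p_{\lambda_j}$, give for every $j$
$$J_j^*\le(1+\epsilon)\,2L^2(1-\alpha\mu).$$

If $K$ is $\epsilon$-optimal for law $j$, it follows that $1-\alpha m_j(p)\le1-\alpha\mu+3\epsilon$, that is, $m_j(p)\ge\mu/2$. So no gain is $\epsilon$-optimal for more than $q=2/\mu$ of the laws. For $n_0$ large, $N/q\ge\sqrt n$, and Lemma A.3 gives
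$$m\gtrsim\kappa\,\epsilon^{-2}\log(n/\delta).$$
Given the plant, any rollout can be simulated from its initial state. This proves the bound on rollouts.

*Step 4: samples.* The free response has transform $zw/a$, and $\deg w\le L+2$. Hence $CA^tx_0=0$ for $t<n-L-3$, and in particular for $t<n/3$. A rollout can therefore be simulated without its initial state until it has used more than $n/3$ samples. A learner with $T$ samples can thus be simulated from at most $3T/n$ initial states. Step 3 now gives $T\gtrsim\kappa n\epsilon^{-2}\log(n/\delta)$. ∎

**Proof of Proposition 4.5.** If $v^T\Sigma v>0$, the Cauchy–Schwarz inequality gives $\mathbb P(v^Tx_0\ne0)\ge1/\kappa$. So each new draw enlarges the span of the earlier ones with probability at least $1/\kappa$, until that span equals the range of $\Sigma$. Hence $2\lceil\kappa\log(2/\delta)\rceil$ draws span the range with probability at least $1-\delta$. Apply Lemma 3.1 with these draws as the columns of $X$. On this event $\Sigma=XSX^T$ for some $S\succeq0$, so we may assume that the plant is known and observable.

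The plant is stabilizable because $\mathcal K\ne\emptyset$. Let $P^\star\succ0$ be its LQR value matrix. Every $K\in\mathcal K$ has $P_K\succeq P^\star$, so it suffices to find $K\in\mathcal K$ with $P_K\preceq(1+\epsilon)P^\star$. This condition does not involve $\mathcal D$.

Since $n\le2$, the rows $C$ and $C(A-I)$ span all row vectors. So the state feedbacks obtained with $K_I=0$ are dense. Choose one that stabilizes the plant and has cost matrix at most $(1+\epsilon/2)P^\star$. Keep $K_P,K_D$ fixed and vary $K_I$. Then $p_K=(z-1)p_0+K_Ib$, where $p_0=a+b(K_P+K_D(z-1))$ is Schur. Also $b(1)\ne0$, since otherwise $p_K(1)=0$ for every gain.

As $K_I\to0$ with the sign of $b(1)/p_0(1)$, we can write $p_K=(z-\xi)\tilde p$ with $\xi<1$, $1-\xi\asymp|K_I|$ and $\tilde p\to p_0$. These gains are stabilizing. On the circle, $(z-1)/(z-\xi)\to1$ and $K_I/(z-\xi)\to0$, boundedly and almost everywhere. By (1) and dominated convergence, $P_K$ tends to the cost matrix at $K_I=0$. A small $K_I$ therefore gives $P_K\preceq(1+\epsilon)P^\star$. ∎
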